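# HOW MANY LINEAR MEASUREMENTS CAN A QUADRATIC ONE REPLACE? EXACT COUNTS FOR GROUP-SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fan, Kong, Wang and Xiu (2018) guarantee identifiability in quadratic measurements regression by a rank condition that needs twice as many measurements as nonzero coefficients. We determine exactly how far this count can be lowered when the coefficients form $m$ disjoint groups, at most $k$ of them active. Let the groups have size $b$, with $m\ge 2k+1$, and consider nonadaptive designs of continuous real-valued measurements, at most $r$ of them nonlinear. The least number of noiseless measurements that determines every such vector is $(2k-r)b+r$ for $r\le k$, and $kb+k$ for $r\ge k$. To determine only the active groups, it is $(2k-r)b+r$ for $r\le 2k$, and $2k$ thereafter. Quadratic designs attain all these bounds, and the first formula extends to arbitrary group sizes. For fixed dimensions, bounded parameters and Gaussian noise of level $\sigma\to0$, the best minimax error over twice continuously differentiable designs passes from order $1$ to $\sigma^{1/2}$ at $kb+k$ measurements, and to $\sigma$ at $2kb$. We also give a design of size $kb+k$ whose noiseless data are decoded by one eigenvalue problem and linear algebra.

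*Key words and phrases:* Borsuk–Ulam theorem, group sparsity, identifiability, minimax rate, quadratic measurements, variable selection.

## 1. Introduction and Motivation

A linear design determines all $s$-sparse vectors in $\mathbb R^p$, $p\ge2s$, only if it has at least $2s$ rows. The factor two persists under structured sparsity. A linear map is injective on a union of subspaces exactly when it is injective on the sum of any two of them (Lu and Do (2008), Blumensath and Davies (2009), Eldar and Mishali (2009)).

Fan et al. (2018) introduced quadratic measurements regression, in which the mean responses are $\beta^TZ_i\beta+x_i^T\beta$. Their Proposition 1 proves identifiability under *uniform $2s$-regularity*. This requires sets of $2s$ columns of the Jacobian to be independent, so it again needs $n\ge2s$ measurements.

Other results on nonlinear measurements keep the factor two. Real sparse affine phase retrieval needs exactly $2s+1$ measurements (Gao et al. (2018)), and Alberti et al. (2026) obtain the sufficient count $2s+1$ for analytic inverse problems. Purely quadratic designs need $2s-O(\log s)$ measurements for recovery up to sign, even when the support is known (Wang and Xu (2019)). Cosse (2023) studies the computational benefit of combining linear and quadratic terms. We ask whether that combination can also lower the number of measurements. It can when the coefficients come in groups.

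**Example 1.** In regression with grouped variables (Yuan and Lin (2006)), let $\beta$ consist of $\beta_1,\dots,\beta_m\in\mathbb R^b$, with $m\ge2$ and at most one $\beta_g$ nonzero. A linear design needs $2b$ measurements. However, $\sum_g\beta_g$ gives the value of the active group, and $\sum_g g\|\beta_g\|^2$ then gives its index. So $b+1$ measurements suffice.

**Example 2.** In joint sparse recovery, $b$ channels share a support of size $k$. If the active rows are linearly independent, $k+1$ linear measurements per channel suffice. In the worst case $2k$ per channel are needed (Davies and Eldar (2012)). We show that $k$ per channel, together with $k$ quadratic measurements in total, suffice at every rank.

**Example 3.** An $s$-sparse vector in $\mathbb C^d$, $d\ge2s$, has real groups of size two. It needs $4s$ real linear measurements, and $4s-2$ Hermitian quadratic measurements determine it up to phase (Wen, Hu and Huang (2025)). Theorem 1 shows that the least number of continuous real measurements that determine it, phase included, is $3s$.

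In this paper we find the exact exchange rate between linear and nonlinear measurements. For groups of size $b$ and $m\ge2k+1$, the minimal total numbers are as follows.

| Nonlinear measurements allowed | To determine $\beta$ | To determine the active groups |
|---|---|---|
| $0\le r\le k$ | $(2k-r)b+r$ | $(2k-r)b+r$ |
| $k\le r\le2k$ | $kb+k$ | $(2k-r)b+r$ |
| $r\ge2k$ | $kb+k$ | $2k$ |

Until the counts saturate, each quadratic measurement replaces a whole group of linear ones, and no continuous measurement can replace more. For $b=1$ nothing is gained, so the count $2s$ of Fan et al. (2018) cannot be improved. That special case follows from the van Kampen–Flores theorem (see Matoušek (2003)). To our knowledge, the formulas for larger groups are new.

Several of our tools are classical. Borsuk's theorem was applied to continuous measurements by DeVore, Howard and Micchelli (1989), although its direct use here gives only $n\ge kb$. We combine it with the lemma of Gale (1956), as Bárány (1978) did for Kneser's conjecture. Locating active groups through their norms is familiar in sketching (Price (2011)). Our decoder joins an identity of Mullis and Roberts (1976) to the eigenvalue method of Pisarenko (1973).

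Section 2 defines the model, and Section 3 gives the exact counts. Section 4 treats noise, Section 5 presents the decoder, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2. The Group-Sparse Measurements Model

We observe
$$y_i=f_i(\beta^*)+\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$
The *design* $F=(f_1,\dots,f_n):\mathbb R^p\to\mathbb R^n$ is continuous and fixed in advance. It is *quadratic* if $f_i(\beta)=\beta^TZ_i\beta+x_i^T\beta$ for all $i$, where $Z_i=0$ is allowed.

The coordinates are split into consecutive groups of sizes $b_1\ge\dots\ge b_m\ge1$. Write $\beta_g$ for the subvector in group $g$, and $\Gamma(\beta)=\{g:\beta_g\ne0\}$ for the set of active groups. For $1\le k\le m$ and $j\ge0$, put
$$\Sigma_k=\{\beta:|\Gamma(\beta)|\le k\},\qquad s_j=b_1+\dots+b_{\min(j,m)},$$
with $s_0=0$. Norms without a subscript are Euclidean.

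**Definition 1.** *A design is identifying if it is injective on $\Sigma_k$. It is selecting if $F(\beta)=F(\beta')$ implies $\Gamma(\beta)=\Gamma(\beta')$ for all $\beta,\beta'\in\Sigma_k$. Among designs with at most $r$ nonlinear components, the least sizes $n$ with these properties are denoted by $N_{\rm id}(r)$ and $N_{\rm sel}(r)$.*

## 3. Identifiability and Variable Selection

### 3.1. A quadratic design

Fix $0\le r\le2k$, and let $X$ be the $s_{2k-r}\times p$ Vandermonde matrix with entries $j^{i-1}$. For $\eta\in(0,1)$, define
$$F(\beta)=\big(X\beta,Q(\beta)\big),\qquad Q_i(\beta)=\sum_{g=1}^m\eta^g g^{i-1}\|\beta_g\|^2,\quad i=1,\dots,r.\tag{3.1}$$

**Proposition 1.** *There are $\eta\in(0,1)$ and $C<\infty$, depending on $k$, $r$ and the group sizes, such that for all $\beta,\beta'\in\Sigma_k$,*
$$\sum_{g\in\Gamma(\beta)\triangle\Gamma(\beta')}\|\beta_g-\beta'_g\|^2\le C\big\{\|X(\beta-\beta')\|^2+\|Q(\beta)-Q(\beta')\|\big\}.\tag{3.2}$$
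*If $r\le k$, the left side can be replaced by $\|\beta-\beta'\|^2$.*

For $r<2k$ the quadratic part alone does not, in general, determine the group norms. For a given pair $\beta,\beta'$, it controls just enough groups for the linear part to be injective on the rest.

### 3.2. Exact counts

**Theorem 1** (Identification). *For all group sizes, all $1\le k\le m$ and all $r\ge0$,*
$$N_{\rm id}(r)=\min\{p,\ s_{2k-\rho}+\rho\},\qquad \rho=\min(r,k).$$
*A quadratic design attains this number. Every smaller design with at most $r$ nonlinear components takes the same value at two distinct vectors of $\Sigma_k$ of norm at most one.*

Thus the optimum over all continuous designs is $\min\{p,s_k+k\}$, against $s_{2k}$ for linear designs. The cost of not knowing the support is at most one measurement per active group. For large groups, the bound of Wang and Xu (2019) shows that purely quadratic designs cannot reach this optimum, even up to sign. Both terms of the model are needed.

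Theorem 1 also gives the worst case among unions of a few large subspaces.

**Corollary 1.** *Let $K\ge2$. Every union of $K$ subspaces of dimension at most $s$ admits an injective quadratic design of size $s+K-1$. If $s\ge(K-1)^2$, some such union admits no smaller injective continuous design.*

For variable selection, the exchange continues past $r=k$.

**Theorem 2** (Selection). *If all groups have size $b$ and $m\ge2k+1$, then*
$$N_{\rm sel}(r)=(2k-\rho)b+\rho,\qquad\rho=\min(r,2k).$$
*A quadratic design attains this number.*

## 4. Estimation with Noise

### 4.1. Minimax rates

Let the errors in (2.1) be independent $N(0,\sigma^2)$, and put
$$\Theta=\{\beta\in\Sigma_k:\|\beta\|\le1\},\qquad \mathcal R_\sigma(F)=\inf_{\hat\beta}\sup_{\beta^*\in\Theta}\mathbb E\|\hat\beta-\beta^*\|.$$

**Theorem 3** (Three Regimes). *Fix the groups, $k$ and $n$. The following hold for $0<\sigma\le1$, with constants $c,C>0$ that may depend on the design but not on $\sigma$.*

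(a) *If $n<\min\{p,s_k+k\}$, every design has $\mathcal R_\sigma\ge c$.*

(b) *If $s_k+k\le n<s_{2k}$, every twice continuously differentiable design has $\mathcal R_\sigma\ge c\sigma^{1/2}$, and some quadratic design has $\mathcal R_\sigma\le C\sigma^{1/2}$.*

(c) *If $n\ge s_{2k}$, every twice continuously differentiable design has $\mathcal R_\sigma\ge c\sigma$, and some linear design has $\mathcal R_\sigma\le C\sigma$.*

If each measurement is replicated $N$ times, the last two rates are $N^{-1/4}$ and $N^{-1/2}$. The group version of uniform $2s$-regularity requires $n\ge s_{2k}$. For smooth designs, this count is therefore the exact threshold for a uniform parametric rate, while uniform consistency can hold well below it.

### 4.2. Weak oracle property

The constants above depend on the dimensions. Standard random matrix bounds show that, for large groups, most of the saving survives with controlled constants.

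**Theorem 4** (Weak Oracle Property). *Let all groups have size $b$, and let $m\ge2k$, $s=kb$, $L=k\log(em/k)$ and $0<\gamma\le1$. For an absolute constant $C_0$, there is a design with*
$$\ell=\big\lceil(1+\gamma)^2(\sqrt s+2\sqrt L)^2\big\rceil\quad\text{and}\quad r=\lceil C_0L\rceil$$
*linear and purely quadratic measurements, respectively. Its linear part has column norms at most $2\sqrt\ell$, and its $Z_i$ are diagonal with entries $\pm1$. Under independent $N(0,\sigma^2)$ errors with $\sigma$ known, there are estimators $\hat\Gamma,\hat\beta$ such that*
$$\mathbb P\Big(\hat\Gamma=\Gamma(\beta^*),\ \ \|\hat\beta-\beta^*\|\le\frac{4\sigma}{\gamma}\sqrt{\frac s\ell}\Big)\ge1-e^{-r/2}-e^{-s/2}$$
*for every $\beta^*\in\Sigma_k$ whose active groups satisfy $\|\beta_g^*\|^2\ge12\sigma$.*

If $\log(em/k)=o(b)$, this design has $n=\{(1+\gamma)^2+o(1)\}s$. For small $\gamma$, no linear design of that size is identifying.

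## 5. Recovery Algorithm

We now give a second design of size $s_k+k$, which can be decoded without searching over supports. Choose distinct $a_1,\dots,a_m\in(0,1)$. Pad each $\beta_g$ with zeros to length $b_1$, and define
$$M_j=\sum_g a_g^j\beta_g,\qquad R_d=\sum_{t\ge0}M_t^TM_{t+d}=\sum_{g,g'}\frac{a_{g'}^d\,\beta_g^T\beta_{g'}}{1-a_ga_{g'}}.$$

For $1\le c\le b_1$, let $m_c=|\{g:b_g\ge c\}|$. The linear measurements are the $c$th coordinates of $M_j$ for $0\le j<\min(k,m_c)$. There are $\sum_c\min(k,m_c)=s_k$ of them. The quadratic measurements are $R_1,\dots,R_k$.

**Algorithm 1**

*Step 0.* For each $c$ with $m_c<k$, solve the Vandermonde system for the $m_c$ unknowns in coordinate $c$. Now $M_0,\dots,M_{k-1}$ are known in full.

*Step 1.* Put $\tilde R_0=0$ and $\tilde R_d=R_d$ for $d\ge1$. Form the symmetric matrix
$$\tilde H_{ij}=\tilde R_{j-i}-\sum_{t=0}^{i-1}M_t^TM_{t+j-i},\qquad0\le i\le j\le k.$$

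*Step 2.* Compute the eigenspace of the smallest eigenvalue of $\tilde H$. Let $\hat\Gamma$ be the set of $g$ such that $\sum_{i=0}^k w_ia_g^i=0$ for all $w$ in this eigenspace.

*Step 3.* Solve $M_j=\sum_{g\in\hat\Gamma}a_g^j\beta_g$ for $0\le j<|\hat\Gamma|$, and set the other groups to zero.

**Theorem 5.** *With noiseless data and exact arithmetic, Algorithm 1 recovers every $\beta\in\Sigma_k$.*

Mullis and Roberts (1976) form such a matrix from the initial impulse response and the autocorrelations of a linear system, including lag zero. Recovering lag zero as an eigenvalue, following Pisarenko (1973), saves the last measurement needed to reach $s_k+k$.

## 6. Discussion

Theorems 1 and 2 concern worst-case recovery by designs fixed in advance. Adaptive continuous measurements can be far more powerful (see Krieg and Ullrich (2026, Section 10.3)). Our upper bounds also require freedom in choosing the $Z_i$, so they do not apply to rank-one intensity measurements.

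Two questions remain open. We have not determined the selection count for unequal groups or for $m\le2k$. We also do not know how well conditioned a design of the exact minimal size can be. The weights in (3.1) decay geometrically, and Theorem 4 obtains controlled constants only with extra measurements.

## Supplementary Material

We use the Borsuk–Ulam theorem in this form: a continuous map from a norm sphere centred at the origin of $\mathbb R^{r+1}$ into $\mathbb R^r$ takes equal values at some pair of antipodal points.

### S1. Proof of Proposition 1

Any $s_{2k-r}$ columns of $X$ are independent. Hence, for each set $W$ of at most $2k-r$ groups, the linear map $h\mapsto(Xh,(h_g)_{g\notin W})$ is injective. So there is $C_1\ge1$ such that, for all such $W$ and all $h$,
$$\|h\|^2\le C_1\Big(\|Xh\|^2+\sum_{g\notin W}\|h_g\|^2\Big).\tag{S.1}$$

Write $h=\beta-\beta'$, $A=\Gamma(\beta)$, $A'=\Gamma(\beta')$, $\Delta=A\triangle A'$ and $j=|A\cap A'|$. Then $|A\cup A'|\le2k-j$. If $\Delta$ is empty, (3.2) is trivial. If $j\ge r$, it follows from (S.1) with $W=A\cup A'$.

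Otherwise, let $T$ consist of the $\min(r-j,|\Delta|)$ smallest elements of $\Delta$, and put $\tau=\max T$. Let $\pi$ be the Lagrange interpolant with values $0$ on $A\cap A'$, $1$ on $T\cap A$, and $-1$ on $T\cap A'$. It has degree less than $r$.

Only finitely many such polynomials occur. Their coefficient norms, and their absolute values on $\{1,\dots,m\}$, are therefore bounded by some $C_2\ge1$ that does not depend on $\eta$. With $D=\|Q(\beta)-Q(\beta')\|$,
$$C_2D\ge\sum_g\eta^g\pi(g)\big(\|\beta_g\|^2-\|\beta'_g\|^2\big)\ge\eta^\tau\Big(\sum_{g\in T}\|h_g\|^2-C_2\eta\sum_{g\in\Delta\setminus T}\|h_g\|^2\Big).$$
Consequently,
$$\sum_{g\in T}\|h_g\|^2\le C_2\eta^{-m}D+C_2\eta\sum_{g\in\Delta\setminus T}\|h_g\|^2.\tag{S.2}$$

Set $\eta=1/(2C_1C_2)$. If $T=\Delta$, then (S.2) gives (3.2). If not, $|T|=r-j$, so $W=(A\cup A')\setminus T$ has at most $2k-r$ elements. By (S.1) and (S.2),
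$$\|h\|^2\le C_1\|Xh\|^2+C_1C_2\eta^{-m}D+\tfrac12\|h\|^2,$$
which again gives (3.2).

Finally, if $r\le k$, then $|A\cap A'|\le2k-r$. The last assertion follows from (3.2) and (S.1) with $W=A\cap A'$, after enlarging $C$. ∎

### S2. Proof of Theorem 1

Put $k_j=\max(k,2k-j)$ for $j\ge0$. We need the following form of Gale's lemma.

**Lemma 1.** *If $\pi\ne0$ is a polynomial of degree at most $j$, then at most $k$ of the integers $1\le g\le k_j$ satisfy $(-1)^g\pi(g)\ge0$.*

*Proof.* This is trivial for $j\ge k$. Let $j<k$, and suppose that the inequality fails for at most $k-j-1$ of the integers. Delete these one at a time from the list $1,\dots,2k-j$, each together with its current successor if it has one. The remaining list alternates in parity and has at least $j+2$ entries.

So $\pi$ weakly alternates in sign at some points $g_0<\dots<g_{j+1}$. Its divided difference of order $j+1$ vanishes:
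$$\sum_a\frac{\pi(g_a)}{\prod_{c\ne a}(g_a-g_c)}=0.$$
The denominators also alternate in sign, so every term is zero. Thus $\pi$ has $j+2$ roots, a contradiction. ∎

For the upper bound in Theorem 1, use the identity map or Proposition 1 with $\rho$ in place of $r$.

For the lower bound, note that the claimed formula is nonincreasing in $r$. We may therefore assume that $F=(X\beta,Q(\beta))$ has exactly $r$ nonlinear components and $\ell=n-r$ linear ones. Suppose that
$$\ell+r+1\le\min\{p,\ s_{2k-\rho}+\rho\}.$$

*Step 1: kernel vectors with nested supports.* For $0\le i\le r$, the vectors of $\ker X$ supported on the first $\ell+1+i$ coordinates form a space of dimension at least $i+1$. Choose independent unit vectors $h^0,\dots,h^r$, with $h^i$ in the $i$th of these spaces.

Let $j=r-i$. We claim that
$$\ell+1+i\le\min\{p,\ s_{2k-\rho}+\rho-j\}\le s_{k_j}.\tag{S.3}$$
The first inequality is our supposition. For the second, if $j\ge\rho$, then either $j=\rho=r\le k$ or $\rho=k$, and in both cases $k_j=2k-\rho$. If $j<\rho$, then $k_j=(2k-\rho)+(\rho-j)$, and each further group adds at least one coordinate until all $p$ are used. This proves (S.3). Hence $h^0,\dots,h^i$ vanish on all groups $g>k_{r-i}$.

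*Step 2: splitting a sphere.* Let $S=\{z\in\mathbb R^{r+1}:\|z\|_1=2\}$, with coordinates indexed from zero. We cut $z$ into the first and second halves of its mass, as in the Alexander–Whitney approximation of the diagonal. Put $t_{-1}=0$, $t_a=|z_0|+\dots+|z_a|$, and
$$u_a=\operatorname{sign}(z_a)\{\min(t_a,1)-\min(t_{a-1},1)\},\qquad v=z-u.$$
The term in braces is continuous and lies in $[0,|z_a|]$. So $u$ and $v$ are continuous odd functions of $z$, and $\|u\|_1=\|v\|_1=1$. Define
$$h(z)=\sum_au_ah^a,\qquad\pi_z(t)=\sum_av_at^{r-a}.$$
Both are continuous, odd in $z$ and nonzero. Also $h(z)\in\ker X$ and $\|h(z)\|\le1$.

Let $i$ be the first index with $t_i\ge1$. Then $u_a=0$ for $a>i$, and $v_a=0$ for $a<i$. With $j=r-i$, Step 1 gives
$$\deg\pi_z\le j,\qquad h(z)_g=0\ \text{ for }g>k_j.\tag{S.4}$$

*Step 3: a sphere of sparse pairs.* For $j<k$, consider the compact set of polynomials of degree at most $j$ whose coefficients have $\ell_1$ norm one. On this set, the $(k+1)$th largest of the numbers $(-1)^g\pi(g)$, $1\le g\le k_j$, is continuous. By Lemma 1 it is negative. It is therefore at most $-\delta$, for one $\delta>0$ that serves all $j<k$.

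Let $\phi(t)=\min\{1,\max(0,\tfrac12+\tfrac t{2\delta})\}$. Then $\phi(t)+\phi(-t)=1$, and $\phi(t)=0$ for $t\le-\delta$. Define the continuous map
$$\beta(z)_g=\phi\big((-1)^g\pi_z(g)\big)\,h(z)_g,\qquad g=1,\dots,m.$$
By (S.4) and the choice of $\delta$, at most $k$ groups of $\beta(z)$ are nonzero. Moreover, $\|\beta(z)\|\le1$ and
$$\beta(z)-\beta(-z)=h(z)\in\ker X\setminus\{0\}.$$

The Borsuk–Ulam theorem gives $z$ with $Q(\beta(z))=Q(\beta(-z))$. These two distinct vectors of $\Sigma_k$ have the same image under $F$. ∎

### S3. Proof of Corollary 1

Let the subspaces be $V_1,\dots,V_K$. A generic matrix $X$ with $s$ rows is injective on each of them. Add the quadratic forms
$$Q_a(\beta)=\operatorname{dist}(\beta,V_a)^2-\operatorname{dist}(\beta,V_K)^2,\qquad a<K,$$
and put $Q_K=0$. For $\beta$ in the union, any index $a$ that minimizes $Q_a(\beta)$ has $\beta\in V_a$. Then $X\beta$ determines $\beta$.

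For the converse, let $k=K-1$. Take $k$ groups of sizes at least $k$ and total size $s$, and one further group of size $k$. Then $\Sigma_k$ is a union of $K$ subspaces of dimension at most $s$, and $p=s_k+k=s+K-1$. Apply Theorem 1. ∎

### S4. Proof of Theorem 2

The upper bound follows from (3.2), with $\rho$ in place of $r$.

For the lower bound, the formula is again nonincreasing in $r$. So suppose that $F=(X\beta,Q(\beta))$ has exactly $r$ nonlinear and $\ell$ linear components, with $\ell+r<(2k-\rho)b+\rho$. This forces $r\le2k-1$ and $\ell<(2k-r)b$. We use only the first $2k+1$ groups and set the others to zero.

Let $P$ be the $(r+1)$-dimensional space of polynomials of degree at most $r+1$ with zero constant term, and let $S$ be its unit sphere. For $\pi\in S$, put
$$z_g(\pi)=\pi(g)-\operatorname{median}\{\pi(1),\dots,\pi(2k+1)\},\qquad1\le g\le2k+1.$$
The vector $z(\pi)$ is continuous and odd in $\pi$. It has at most $k$ positive and at most $k$ negative entries.

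*Step 1: cells.* Consider the hyperplanes $\{\pi(g)=\pi(g')\}$ in $P$, for $g<g'\le2k+1$. Their common intersection is $\{0\}$, because $r+1\le2k$. They therefore cut $S$ into a regular cell complex whose open cells come in distinct antipodal pairs.

On an open cell $\omega$ of dimension $d$, the set $E_\omega=\{g:z_g=0\}$ is constant and nonempty. It has at most $r+1$ elements, since $\pi$ is not constant. By interpolation, requiring $\pi$ to be constant on $E_\omega$ imposes $|E_\omega|-1$ independent linear conditions. Hence $d\le r+1-|E_\omega|$, and at least $2k-r+d$ groups lie outside $E_\omega$.

It follows that the space
$$V_\omega=\{h\in\ker X:h_g=0\text{ for }g\in E_\omega\text{ and for }g>2k+1\}$$
has dimension at least $(2k-r+d)b-\ell\ge d+1$. Also $V_{-\omega}=V_\omega$, and $V_{\omega'}\subseteq V_\omega$ for every cell $\omega'$ in the boundary of $\omega$.

*Step 2: an odd family of kernel vectors.* We construct a continuous odd map $h$ on $S$ with $h(\pi)\in V_\omega\setminus\{0\}$ for $\pi\in\omega$. On each antipodal pair of vertices, choose opposite nonzero values.

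Suppose that $h$ is defined on the cells of dimension less than $d$. It maps the boundary of a $d$-cell $\omega$, which is a $(d-1)$-sphere, into $V_\omega\setminus\{0\}$. This space is homotopy equivalent to a sphere of dimension at least $d$, so the map extends over $\omega$. Extend it over one cell of each antipodal pair, and define it on the other by oddness.

*Step 3: a collision.* Put $\beta(\pi)_g=h(\pi)_g$ if $z_g(\pi)>0$, and $\beta(\pi)_g=0$ otherwise. This map takes values in $\Sigma_k$. It is continuous, because $h(\pi)_g=0$ wherever $z_g(\pi)=0$. Moreover,
$$\beta(\pi)-\beta(-\pi)=h(\pi)\in\ker X\setminus\{0\}.$$
The active sets of $\beta(\pi)$ and $\beta(-\pi)$ are disjoint and not both empty, so they differ. The Borsuk–Ulam theorem gives $\pi$ with $Q(\beta(\pi))=Q(\beta(-\pi))$. Thus $F$ is not selecting. ∎

### S5. Proof of Theorem 3

Let $\Phi$ be the standard normal distribution function. For $\beta,\beta'\in\Theta$, the minimum of the two data densities has integral $2\Phi(-\|F(\beta)-F(\beta')\|/(2\sigma))$. Integrating the triangle inequality against this minimum gives Le Cam's bound
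$$\mathcal R_\sigma(F)\ge\|\beta-\beta'\|\;\Phi\Big(-\frac{\|F(\beta)-F(\beta')\|}{2\sigma}\Big).\tag{S.5}$$
Part (a) follows from (S.5) and Theorem 1.

For the lower bound in (b), $n<s_{2k}$ implies that the Jacobian of $F$ at zero annihilates a unit vector $h$ supported on the first $\min(2k,m)$ groups. Write $h=h'-h''$, where $h',h''\in\Theta$ have disjoint supports. Taylor's theorem gives
$$\|F(th')-F(th'')\|\le Ct^2,\qquad 0\le t\le1.$$
Apply (S.5) with $t=\sigma^{1/2}$. For the lower bound in (c), apply (S.5) to $0$ and $\sigma$ times a coordinate vector.

For the upper bounds, use (3.1) with $r=k$ in (b) and $r=0$ in (c), padded with zero measurements. A least squares estimator over the compact set $\Theta$ satisfies $\|F(\hat\beta)-F(\beta^*)\|\le2\|\varepsilon\|$. By Proposition 1, $\|\hat\beta-\beta^*\|$ is at most $C(\|\varepsilon\|+\|\varepsilon\|^{1/2})$ in (b), and at most $C\|\varepsilon\|$ in (c). Take expectations. ∎

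### S6. Proof of Theorem 4

We use three standard facts.

(i) For an absolute $C_0$ and $r\ge C_0L$, there is $\Psi\in\{\pm1\}^{r\times m}$ with $\|\Psi w\|^2\ge r\|w\|^2/2$ for all $2k$-sparse $w$ (Baraniuk et al. (2008)).

(ii) For $\ell\ge s$, all singular values of an $\ell\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt\ell$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).

(iii) A standard Gaussian vector of dimension at most $d$ has norm at most $2\sqrt d$ with probability at least $1-e^{-d/2}$.

Apply (ii) with $t=2\sqrt L$ to each of the at most $e^L$ sets of $k$ groups. The total failure probability is at most $2e^{-L}<1$. So there is an $\ell\times p$ matrix $X$ whose restriction to any $k$ groups has all singular values in $[\gamma\sqrt\ell/2,\,2\sqrt\ell]$. In particular, its columns have norm at most $2\sqrt\ell$.

Measure $X\beta$ and $\Psi w(\beta)$, where $w(\beta)_g=\|\beta_g\|^2$. Let $\hat w$ be a least squares fit to the quadratic responses among $k$-sparse vectors. By (i) and (iii), with probability at least $1-e^{-r/2}$,
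$$\|\hat w-w(\beta^*)\|\le\sqrt{2/r}\cdot4\sigma\sqrt r<6\sigma.$$
On this event, $\hat\Gamma=\{g:\hat w_g>6\sigma\}$ equals $\Gamma(\beta^*)$.

Let $\hat\beta$ be the least squares fit to the linear responses on the groups $\hat\Gamma$. By (iii), the projection of their noise onto the span of the true columns has norm at most $2\sigma\sqrt s$, with probability at least $1-e^{-s/2}$. Dividing by the singular value bound $\gamma\sqrt\ell/2$ completes the proof. ∎

### S7. Proof of Theorem 5

Let $H_{ij}=\sum_{t\ge0}M_{t+i}^TM_{t+j}$ for $0\le i,j\le k$. Shifting the summation index shows that $H=\tilde H+R_0I$. The formula for $\tilde H$ involves only $M_0,\dots,M_{k-1}$ and $R_1,\dots,R_k$, which are known after Step 0.

For $w\in\mathbb R^{k+1}$, write $w(a)=\sum_{i=0}^kw_ia^i$. Then
$$w^THw=\sum_{t\ge0}\Big\|\sum_gw(a_g)\,a_g^t\beta_g\Big\|^2.$$
Since the $a_g$ are distinct, this vanishes exactly when $w(a_g)=0$ for all $g\in\Gamma(\beta)$.

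The polynomial $\prod_{g\in\Gamma(\beta)}(a-a_g)$ has degree at most $k$ and vanishes at exactly those nodes. So $H$ is positive semidefinite and singular, and its kernel is the lowest eigenspace of $\tilde H$. Step 2 therefore returns $\hat\Gamma=\Gamma(\beta)$. The Vandermonde system in Step 3 is nonsingular and returns $\beta$. ∎
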